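\documentclass[12pt,fleqn]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{times}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\begin{document}

\title{Analytic kernels with short inversion formulas are Cauchy-like}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-dimensional inverse non-uniform FFT can be written as a fixed kernel between two diagonal scalings. We determine all analytic kernels of infinite rank, in any dimension, whose matrices at independently placed targets and sources are inverted exactly by a bounded sum of such terms. They are the Cauchy-like kernels. Every other such kernel needs $\Omega(\sqrt N)$ terms at $N$ points, and one that satisfies no algebraic equation with finite-rank coefficients needs $\Theta(N)$. For band-limited interpolation on a perturbed two-dimensional grid the number of terms is $\Theta(\sqrt N)$, even if an error $N^{-7/6}$ is allowed in each entry.
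\end{abstract}

\section{Introduction}

Fast summation methods multiply an $N\times N$ kernel matrix by a vector in nearly linear time. Recovering the vector from the product is usually much harder. Band-limited interpolation on the circle is an exception. Dutt \& Rokhlin \cite{DR} wrote the inverse of its matrix as the cotangent kernel between two diagonal matrices, which can be precomputed. Gumerov \& Duraiswami \cite{GD} could therefore run both the forward and the inverse non-uniform FFT with one Fast Multipole Method (FMM).

One would like to do the same for other kernels, and in more dimensions. The known source of such formulas is low displacement rank \cite{KKM,HR}. It defines the Cauchy-like kernels, called integrable kernels in mathematical physics \cite{IIKS}. The converse results we know start from a prescribed structure. Lev-Ari \& Kailath \cite{LK} studied which denominators admit a Schur recursion, and Bufetov \& Romanov \cite{BR} derived the integrable form of a reproducing kernel from a division property. Direct inversion of non-uniform Fourier transforms in several dimensions relies instead on oversampling \cite{KP} or on hierarchical compression \cite{LL}.

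Here we show that for analytic kernels there is no other source. If a kernel of infinite rank has exact inversion formulas with $o(\sqrt N)$ terms, then it is Cauchy-like, and a bounded number of terms is enough (Theorem 1). The terms may use any kernels, with or without fast algorithms, and the precomputation is unlimited. For convolution kernels we find that only rational, trigonometric and elliptic denominators occur (Theorem 2). For the two-dimensional version of the problem in \cite{GD} we obtain the exact order of the number of terms, with an error analysis (Theorem 3). Theorems 1 and 2 take targets and sources to be independent. None of the lower bounds applies to compositions of fast summations or to iterative methods.

\section{Formulation \& Solution}

Let $X\subset\mathbb{R}^d$ and $Y\subset\mathbb{R}^{d'}$ be connected open sets, and let $G:X\times Y\to\C$ be real-analytic. A kernel has \emph{finite rank} if it is a finite sum of products $a(x)b(y)$ of analytic functions. We assume that $G$ does not. Then the matrix
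\begin{equation}
K_{jk}=G(x_j,y_k),\qquad j,k=1,\dots,N,
\end{equation}
has an inverse $L$ for almost all nodes. We ask two questions: i) for which $G$ is there a formula
\begin{equation}
L_{kj}=\sum_{s=1}^{p}C_{sk}\,H_s(y_k,x_j)\,D_{sj} \label{sum}
\end{equation}
with $p$ independent of $N$; ii) how fast must $p$ grow otherwise. The kernels $H_s$ are fixed before the nodes are given, while $C_{sk}$ and $D_{sj}$ may depend on all nodes in any way. The formula of \cite{DR,GD} has $p=1$.

We allow a larger class. A \emph{formula of length $p$} is an identity
\begin{equation}
L_{kj}=R_{kj}(C_k,D_j),\qquad C_k,D_j\in\C^p, \label{gen}
\end{equation}
valid on some set of node configurations of positive measure. Here $R_{kj}$ is a rational function of $2p$ variables. It may depend arbitrarily on $N,k,j,x_j,y_k$, but not on the other nodes. Let $p(N)$ be the least length. Taking $H_s=1$ in (\ref{sum}) shows that $p(N)\le N$.

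We call a quotient of analytic functions meromorphic. The kernel is \emph{Cauchy-like} if
\begin{equation}
\bigl(\phi(x)-\psi(y)\bigr)G(x,y)=\sum_{s=1}^{\rho}a_s(x)b_s(y) \label{disp}
\end{equation}
with meromorphic $\phi,\psi,a_s,b_s$ and nonconstant $\phi,\psi$. It is of \emph{algebraic type} if $\sum_{l}Q_lG^l=0$ for finitely many finite-rank kernels $Q_l$, not all zero. It is of \emph{rational type} if it is a quotient of two finite-rank kernels. Cauchy-like kernels are of rational type.

\head{Theorem 1.} {\em Let $G$ be analytic and of infinite rank. For every $N$:

(a) If $G$ is Cauchy-like, then $p(N)\le\rho$, and (\ref{sum}) holds with $\rho$ terms for almost all nodes.

(b) If $G$ is not Cauchy-like, then $p(N)\ge\frac12\lfloor\sqrt{N/10}\rfloor$.

(c) If $G$ is not of algebraic type, then $p(N)\ge\frac12\lfloor N/2\rfloor$.}
\medskip

Part (a) is classical \cite{HR}. Sampling (\ref{disp}) gives $\Phi K-K\Psi=ab^T$, with diagonal $\Phi,\Psi$ and $N\times\rho$ matrices $a,b$. Hence $L\Phi-\Psi L=(La)(b^TL)$, or
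\begin{equation}
L_{kj}=\sum_{s=1}^\rho\frac{(La)_{ks}\,(b^TL)_{sj}}{\phi(x_j)-\psi(y_k)}. \label{classical}
\end{equation}

The rest of this section proves (b) and (c). We use three elementary facts throughout. A nonzero analytic function vanishes only on a null set. Functions $f_i$ are linearly independent exactly when $\det f_i(z_j)\not\equiv0$. Finally, if vectors or functions depend analytically on a parameter and are linearly dependent for each of its values, then they satisfy a nontrivial relation with analytic coefficients. (Apply Cramer's rule to a largest minor that is not identically zero.)

\subsection{Blocks of the Inverse}

Split the nodes into $S=(x'_1,\dots,x'_m;y'_1,\dots,y'_m)$ and $T=(x_1,\dots,x_n;y_1,\dots,y_n)$, where $N=m+n$. Let $K_T$ be the kernel matrix of $T$. The block of $L$ belonging to $S$ is $B^{-1}$, where $B$ is the Schur complement
\begin{equation}
B_{ik}(S,T)=G(x'_i,y'_k)-\sum_{s,t=1}^nG(x'_i,y_s)\,(K_T^{-1})_{st}\,G(x_t,y'_k). \label{schur}
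\end{equation}
We say that the block is \emph{free} if, for almost every $S$, no nonzero polynomial $F$ satisfies $F(B(S,T))=0$ for all $T$.

\head{Proposition.} {\em The $m\times m$ block is free in each of these cases:

(i) $G$ is not of algebraic type and $n\ge m$;

(ii) $G$ is not of rational type and $n\ge9m^2$;

(iii) $G$ is of rational type, is not Cauchy-like, and $n\ge2m^2$.}
\medskip

Theorem 1 follows by counting parameters. Suppose that (\ref{gen}) holds with $2p<m$. By Fubini's theorem there is a set of $S$ of positive measure, for each of which it holds on a set of $T$ of positive measure. For such an $S$ the functions $R_{kj}$ of the block are fixed. Thus $B^{-1}$ lies in the image of a rational map of $2pm<m^2$ variables. So does $B$, and a nonzero polynomial $F$ vanishes on this image. By analyticity $F(B(S,T))=0$ for all $T$, and the block is not free. We now take $m=\lfloor\sqrt{N/10}\rfloor$ for (b) and $m=\lfloor N/2\rfloor$ for (c).

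Let $\chi_1,\dots,\chi_J$ be the monomials of degree at most $\nu$ in $m^2$ variables. Freeness is equivalent to
\begin{equation}
\det\bigl[\chi_\alpha(B(S,T_\beta))\bigr]_{\alpha,\beta=1}^J\not\equiv0\quad\text{for every }\nu, \label{xi}
\end{equation}
where $S,T_1,\dots,T_J$ are independent variables. This condition is preserved by analytic continuation in the nodes. So suppose that $G$ extends to a meromorphic function on $\C^d\times\C^{d'}$, or to an analytic function on $\{x\ne y\}$ with $d=d'\ge2$. Then the lower bounds also hold when targets and sources are interspersed.

\subsection{Kernels not of Algebraic Type:}

For such a kernel any finite set of entries $G(x_j,y_k)$, as functions of the nodes, is algebraically independent. Otherwise take a minimal dependent set, containing $G(x_1,y_1)$ say, and write the relation as $\sum_lQ_lG(x_1,y_1)^l=0$. The $Q_l$ are polynomials in the other entries, and by minimality one of them is a nonzero function. Fix all nodes except $x_1,y_1$ so that it stays nonzero. Each of the other entries depends on at most one of $x_1,y_1$. The $Q_l$ thus have finite rank, a contradiction.

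Now regard the entries as indeterminates. For $n\ge m$ the sum in (\ref{schur}) can be given any matrix value, separately for each $T_\beta$. The determinant (\ref{xi}) is therefore a nonzero rational function of the entries. By their independence it is a nonzero function of the nodes. This proves (i).

\subsection{Kernels not of Rational Type:}\label{nonrat}

We show that the products of kernel columns span a space of exponential dimension, and that a relation in the block would make this space smaller. Counting products to obtain lower bounds is an idea of Shoup \& Smolensky \cite{SS}.

\head{Products:} For every $n$ and almost all $y_1,\dots,y_n$ the $2^n$ functions
\begin{equation}
\pi_I(x)=\prod_{s\in I}G(x,y_s),\qquad I\subset\{1,\dots,n\}, \label{prod}
\end{equation}
are linearly independent. It is enough to find one such choice of nodes, and we use induction. Let $y_1,\dots,y_{n-1}$ be good, and suppose that no $y_n=y$ is. Then
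\[
\sum_I\alpha_I(y)\pi_I(x)=G(x,y)\sum_I\beta_I(y)\pi_I(x),\qquad I\subset\{1,\dots,n-1\},
\]
with analytic $\alpha_I,\beta_I$, not all zero. These $\pi_I$ are independent, so the last sum is not identically zero. Hence $G$ is of rational type, contrary to assumption.

\head{Derivatives:} Put $u_t(x)=\sum_sG(x,y_s)(K_T^{-1})_{st}$. Let $\partial_t$ be a directional derivative in the variable $x$, chosen for each $t$. When $x_t$ moves in this direction, the derivative of (\ref{schur}) is $-u_t(x'_i)v_t(y'_k)$, where
\begin{equation}
v_t(y)=\partial_tG(x_t,y)-\sum_s(\partial_tu_s)(x_t)\,G(x_s,y).
\end{equation}
The points and directions can be chosen one after another so that the $2n$ functions $G(x_t,\cdot)$, $\partial_tG(x_t,\cdot)$ are independent. Indeed, suppose that $G(x,\cdot)$ and $\partial G(x,\cdot)$ were dependent modulo a finite-dimensional space $W$, for all $x$ and $\partial$. Near a point where $G(x,\cdot)\notin W$, the line it spans modulo $W$ would be constant, and $G$ would have finite rank.

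We can thus fix $T$ so that $K_T$ is invertible, the $v_t$ are independent, and the products (\ref{prod}) are independent. Choose $y'_1,\dots,y'_m$ so that all $m\times m$ minors of $[v_t(y'_k)]$ are nonzero. Let $\circ$ be the entrywise product in $\C^n$. We claim that $x'_1,\dots,x'_m$ can be chosen so that the $m^2$ vectors $u(x'_i)\circ v(y'_k)$ are independent.

\head{Counting:} Choose the $x'_i$ in turn, and suppose that at some stage no choice works. Let $\mathcal P$ be the span of the vectors already obtained, so $\dim\mathcal P\le m(m-1)$. There are analytic $\alpha_k(x)$, not all zero, such that
\[
\lambda(x)=\sum_{k=1}^m\alpha_k(x)v(y'_k),\qquad w(x)=u(x)\circ\lambda(x)\in\mathcal P .
\]
By the choice of the $y'_k$, at most $m-1$ coordinates $\lambda_t$ vanish identically. Replace each of these by one that does not, and redefine $w_t=u_t\lambda_t$ for these $t$. Then $u_t=w_t/\lambda_t$ for all $t$. The functions $\lambda_t$ span a space of dimension at most $m$, and the $w_t$ one of dimension at most $m^2$.

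Each $G(x,y_s)$ is linear in $u(x)$, so each $\pi_I$ is a polynomial of degree at most $n$ in $u$. Multiply it by $\prod_t\lambda_t^n$. Its part of degree $r$ becomes a form of degree $r$ in a basis of the $w_t$ and of degree $n^2-r$ in a basis of the $\lambda_t$. Counting monomials gives
\begin{equation}
2^n\le\binom{n+m^2}{m^2}(n^2+1)^{m-1}.
\end{equation}
Put $c=n/m^2$ and take logarithms. Since $(m-1)/m^2\le1/4$ and $4(\log_2m)/m<2.2$, we get
\[
c\le\log_2\bigl(e(c+1)\bigr)+\tfrac14\log_2(c^2+1)+2.2 .
\]
This is false for $c\ge9$, which proves the claim.

The Jacobian of $T\mapsto B$ thus has complex rank $m^2$ at our $T$, for one $S$ and so for almost every $S$. Suppose that $F(B)=0$ for all $T$, with $F\ne0$ of least degree. By the chain rule all partial derivatives of $F$ vanish on $B$ near our $T$, and so for all $T$. This is impossible, and (ii) follows.

\subsection{Poles and Elimination:}\label{poles}

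Let now $G=P/Q$ with $P,Q$ of finite rank. The factors of $P$ and $Q$ generate an algebra of functions on $X$ and one on $Y$. These are finitely generated integral domains, hence coordinate rings of irreducible complex affine varieties $\cX,\cY$. The kernel is the pull-back of a rational function on $\cX\times\cY$, which we also call $G$. A nonzero regular function on a product of copies of $\cX$ and $\cY$ pulls back to a nonzero analytic function. So proper subvarieties pull back to null sets, and a relation $F(B)=0$ for the real nodes $T$ holds for all nodes in $\cX,\cY$. We work on these varieties, where nodes can be moved to the poles of $G$. Limits are taken in the Euclidean topology.

We may replace $\cX,\cY$ by nonempty affine open subsets. We make them smooth, and make every component of the polar hypersurface $Z$ of $G$ project dominantly to both factors. Then $G$ is regular off $Z$. A regular function on $\cX\times\cY$ has finite rank, so $Z$ is nonempty. Let $Z^\circ$ consist of the points of $Z$ near which
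\begin{equation}
G=U/\zeta^{\mu},\qquad U\ne0,\quad d_x\zeta\ne0,\quad d_y\zeta\ne0, \label{local}
\end{equation}
with $U$ regular and $\zeta$ a local equation of $Z$. By generic smoothness $Z^\circ$ is Zariski open and dense in $Z$. Both of its projections are submersions. Write $Z_x,Z^\circ_x\subset\cY$ for the fibers over $x$. We shrink $\cY$ so that $Z$ contains no set $\cX\times\{y\}$. We then shrink $\cX$ so that every $Z_x$ is a nonempty hypersurface in which $Z_x^\circ$ is dense. This is possible because $Z\setminus Z^\circ$ has codimension at least two in $\cX\times\cY$. Each \emph{row} $G_x=G(x,\cdot)$ is now a nonzero rational function on $\cY$.

\head{Admissible Rows:} Fix $S$ with all $(x'_i,y'_k)\notin Z$, and let $\mathcal B$ be the closure of the set of matrices $B(S,T)$. Our aim is to show that $\mathcal B=\C^{m\times m}$ for generic $S$. Let $\cX_S$ be the set of $x$ with all $y'_k\notin Z_x$.

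We allow other functions in place of the rows $G_{x_t}$ in (\ref{schur}). For rational functions $f=(f_1,\dots,f_r)$ on $\cY$, regular at the $y'_k$, and points $q=(q_1,\dots,q_r)$, put
\begin{equation}
B[f,q]=G(x',y')-G(x',q)\,f(q)^{-1}f(y'), \label{bf}
\end{equation}
where $f(q)=[f_a(q_b)]$, and the other matrices are defined likewise. Call $f$ \emph{admissible} if $B[f,q]\in\mathcal B$ whenever it is defined. Call $f$ \emph{$l$-admissible} if appending any $l$ rows $G_x$, $x\in\cX_S$, gives an admissible tuple. The empty tuple is $n$-admissible. The property is unchanged by an invertible linear transformation of the tuple. By continuity it suffices to check it for generic $q$ and generic appended rows, and it passes to limits within a finite-dimensional space of functions.

\head{Lemma.} {\em Let $(f^\epsilon,h^\epsilon)$ be $l$-admissible along a sequence $\epsilon\to0$, where $f^\epsilon$ is a tuple and $h^\epsilon$ a single function. Let them converge pointwise to rational $f,h$ on a Zariski open set containing the $y'_k$. Suppose that they are regular at points $z^\epsilon\to z\notin\bigcup_iZ_{x'_i}$, that $f^\epsilon(z^\epsilon)$ is bounded, and that $h^\epsilon(z^\epsilon)\to\infty$. Then $f$ is $l$-admissible.}
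\medskip

To prove this, append $l$ generic rows. They are regular at $z$. Use generic points $q$ together with $z^\epsilon$, and compute the Schur complement by Gaussian elimination, with $h^\epsilon(z^\epsilon)$ as the first pivot. All other entries in its row and column are bounded, so this step changes the remaining matrix by $o(1)$. The Schur complement therefore tends to that of $f$ with the appended rows. Since $\mathcal B$ is closed, the Lemma follows.

In particular an $l$-admissible tuple $f$ with $l\ge1$ is $(l-1)$-admissible. To see this take $f^\epsilon=f$ and $h^\epsilon=G_x$, with $(x,z)$ a generic point of $Z^\circ$.

\subsection{Clusters:}\label{clusters}

We now use $2m$ rows to produce one arbitrary element of a $2m$-dimensional space. There are two constructions. Each has finitely many \emph{centers} in $\cX$, finitely many \emph{junctions} in $\cY$, and spaces $V_1\subset\dots\subset V_{2m}$ with $\dim V_i=i$, whose elements are regular off the fibers over the centers. We call such data a \emph{cluster}. For both constructions we prove the following.

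(A) Let the centers lie in $\cX_S$ and the junctions off $\bigcup_iZ_{x'_i}$. If $g$ is $l$-admissible, $l\ge2m$, and $g$ is regular at the junctions, then $(g,f)$ is $(l-i)$-admissible for every $f\in V_i$.

(B) An arbitrarily small motion of the cluster takes its junctions off any given proper subvariety of $\cY$.

\head{Multiple Poles:} Suppose that $\mu\ge2$ in (\ref{local}) at some $(x_0,z)\in Z^\circ$. The center is $x_0$ and the junction is $z$. Take holomorphic arcs $x(a)$, $y(b)$ through them such that $\zeta(x(a),y(b))=a-b$ up to second order. Expand
\[
G_{x(a)}=\sum_{j\ge0}a^j\gamma_j,\qquad (a-b)^{-\mu}=\sum_{j\ge0}\beta_ja^jb^{-\mu-j}.
\]
The $\gamma_j$ are rational functions, regular off $Z_{x_0}$, and all $\beta_j$ are nonzero. With $U_0=U(x_0,z)$ we have, as $\epsilon\to0$,
\begin{equation}
\epsilon^{\mu}G\bigl(x(\epsilon a),y(\epsilon b)\bigr)\to\frac{U_0}{(a-b)^{\mu}},\qquad
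\epsilon^{\mu+j}\gamma_j\bigl(y(\epsilon b)\bigr)\to\frac{U_0\beta_j}{b^{\mu+j}}. \label{scale}
\end{equation}
The first limit is locally uniform on $a\ne b$, and the second follows from it by Cauchy's formula. So the $\gamma_j$ are independent. Put $V_i=\operatorname{span}(\gamma_0,\dots,\gamma_{i-1})$.

For $i=1$, (A) holds by definition. To pass from $i$ to $i+1$ it suffices, by scaling and limits, to treat $f=\gamma_i+f_0$ with $f_0\in V_i$. Put
\[
h^\epsilon=G_{x(\epsilon)},\qquad f^\epsilon=\epsilon^{-i}\Bigl(h^\epsilon-\sum_{j<i}\epsilon^j\gamma_j\Bigr)+f_0\ \to\ f .
\]
Since $f^\epsilon-\epsilon^{-i}h^\epsilon\in V_i$, the tuple $(g,f^\epsilon,h^\epsilon)$ is $(l-i-1)$-admissible. By (\ref{scale}), locally uniformly for $b\ne0,1$,
\[
\epsilon^{\mu+i}f^\epsilon\bigl(y(\epsilon b)\bigr)\to U_0\Bigl[(1-b)^{-\mu}-\sum_{j<i}\beta_jb^{-\mu-j}\Bigr].
\]
The limit has poles of orders $\mu$ and $\mu+i-1$ at $1$ and $0$, and a zero of exact order $\mu+i$ at infinity. It therefore has $\mu-1\ge1$ further zeros. Let $b_0$ be one. By Hurwitz's theorem $f^\epsilon$ vanishes at points $z^\epsilon=y(\epsilon b^\epsilon)$ with $b^\epsilon\to b_0$. Also $h^\epsilon(z^\epsilon)\to\infty$ by (\ref{scale}). The Lemma gives (A). For (B), move $(x_0,z)$ in $Z^\circ$ together with the arcs. The projection to $\cY$ is a submersion, so $z$ covers an open set.

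\head{Simple Poles:} Suppose that $\mu=1$ everywhere on $Z^\circ$. Call $x,\hat x$ \emph{linked} if $Z^\circ_x\cap Z^\circ_{\hat x}\ne\emptyset$. A \emph{chain} is a sequence $\xi_1,\dots,\xi_r\in\cX$ with independent rows, in which each $\xi_i$, $i\ge2$, is linked to an earlier point $\xi_{i'}$. Assume that there is a chain of length $2m$. Its points are the centers. We choose junctions $z_i\in Z^\circ_{\xi_i}\cap Z^\circ_{\xi_{i'}}$, and let $V_i$ be the span of the first $i$ rows.

Again (A) is clear for $i=1$. To pass from $i-1$ to $i$, take $z^\epsilon\to z_i$ off the fibers over the centers. The row $G_{\xi_{i'}}$ tends to infinity along this sequence, so the elements of $V_{i-1}$ that stay bounded form a proper subspace. Take $f_0\in V_{i-1}$ outside it, a subsequence on which $f_0(z^\epsilon)\to\infty$, and any $c\ne0$. At $(\xi_i,z_i)$ the function $1/G$ is regular, vanishes, and has nonzero differential in $x$. The implicit function theorem gives $x^\epsilon\to\xi_i$ with
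\[
1/G(x^\epsilon,z^\epsilon)=-c/f_0(z^\epsilon).
\]
Put $h^\epsilon=G_{x^\epsilon}$ and $f^\epsilon=f_0+ch^\epsilon$. The tuple $(g,f^\epsilon,h^\epsilon)$ is $(l-i)$-admissible, $f^\epsilon(z^\epsilon)=0$, and $h^\epsilon(z^\epsilon)\to\infty$. By the Lemma, (A) holds for $f_0+cG_{\xi_i}$. Such functions are dense in $V_i$, so (A) holds.

For (B), note that the centers and junctions are indexed by the vertices of a tree, with each edge constrained to lie in $Z^\circ$. The space of these configurations is built one edge at a time, by fiber products along the submersions $Z^\circ\to\cX$ and $Z^\circ\to\cY$. By induction it is a manifold on which each vertex defines a submersion. The configurations with a junction in a proper subvariety are thus nowhere dense.

\head{Filling the Block:} Suppose that a cluster of either kind exists. Choose $S$ and $q_1,\dots,q_m$ with three properties. The points $y'_k,q_b$ lie off the fibers over the centers and over the $x'_i$. Evaluation at these $2m$ points maps $V_{2m}$ onto $\C^{2m}$. The matrix $G(x',q)$ is invertible. These are nonempty Zariski open conditions, so a suitable $q$ exists for generic $S$. They persist under small motions of the cluster.

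By (B) we can pick $m$ nearby clusters in turn, each with its junctions off the fibers over the $x'_i$ and over the centers of the earlier clusters. Let $f_a$ be any element of the space $V_{2m}$ of cluster $a$. By (A), the tuple $(f_1,\dots,f_m)$ is $(n-2m^2)$-admissible, hence admissible. We may prescribe $f(q)=I$ and any value of $f(y')$. Then (\ref{bf}) is an arbitrary matrix. So $\mathcal B=\C^{m\times m}$, and the block is free.

\subsection{The Displacement Equation:}

In the remaining case all poles are simple and every chain is shorter than $2m$. We show that $G$ is then Cauchy-like, which completes (iii).

Given $x$, take a chain $\xi_1=x,\dots,\xi_r$ that cannot be extended, and let $V$ be the span of its rows. We claim that if $G_\xi\in V$ and $\hat\xi$ is linked to $\xi$, then $G_{\hat\xi}\in V$. Let $z\in Z^\circ_\xi\cap Z^\circ_{\hat\xi}$. The row $G_\xi$ is unbounded near $z$, so $z\in Z_{\xi_i}$ for some $i$. Take $z^\epsilon\to z$ in $Z^\circ_{\xi_i}$. The implicit function theorem gives $\hat\xi^\epsilon\to\hat\xi$ with $(\hat\xi^\epsilon,z^\epsilon)\in Z^\circ$. These points are linked to $\xi_i$, and the chain cannot be extended, so their rows lie in $V$. The claim follows in the limit.

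Hence $V=V(x)$ is the span of the rows of all points that can be reached from $x$ by links. In particular linked points have the same space. This space has dimension less than $2m$ and is spanned by rows at most $2m$ links away. The relation $V(x)=V(\hat x)$ can therefore be written with polynomial conditions and finitely many quantifiers.

We use three standard facts about constructible sets over $\C$ \cite[\S3.2]{Marker}. A set defined in this way is constructible. The classes of a constructible equivalence relation are the fibers of a map to some $\C^J$ with constructible graph. A function with constructible graph, defined on a dense subset of an irreducible variety, is regular on a dense open subset.

So there is a map on $\cX$, regular on a dense open subset, whose fibers are the classes of $V(x)=V(\hat x)$. It is not constant there, because $G$ has infinite rank. Let $\phi$ be a coordinate that is not constant there. For fixed $y$, all $x$ with $(x,y)\in Z^\circ$ are linked to each other. Thus $\psi(y)=\phi(x)$ defines a function with constructible graph on a dense subset of $\cY$.

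Pass to affine open sets on which $\phi$ and $\psi$ are regular. The difference $\phi(x)-\psi(y)$ vanishes on $Z^\circ$, and so on $Z$. Since $Z$ dominates $\cX$, the function $\psi$ is also nonconstant. The poles of $G$ are simple, so $(\phi-\psi)G$ has no poles. It is then a regular function on a product of smooth affine varieties, that is, a finite sum of products. Pulling back to $X\times Y$ gives (\ref{disp}). This proves the Proposition and Theorem 1.

\section{Study of particular kernels}

The Gaussian $e^{-|x-y|^2}$ and the potential $\log|x-y|$ have $p(N)=\Theta(N)$. Indeed, for a kernel of algebraic type almost all columns $G(\cdot,y)$ are algebraic over one finitely generated field. But for these two kernels any number of generic columns are algebraically independent. For the Gaussian, distinct monomials in them are exponentials of polynomials with nonconstant differences. For the logarithm, continuation around the complex zero set of $\sum_a(x^a-y_t^a)^2$ adds a nonzero constant to column $t$ and fixes the others.

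The next three kernels have free blocks of every size, and so fall under Theorem 1(b). For $1/|x-y|$ with $d\ge2$, the same continuation changes the sign of one column. The products (\ref{prod}) are then independent, which is all that Section \ref{nonrat} uses. The kernel $1/(x-y)^2$ has a double pole. The kernel $\cot\frac{x^1-y^1}2\cot\frac{x^2-y^2}2$ is rational in the $e^{ix^a},e^{iy^a}$, and points with a common $x^1$ form chains of any length.

\subsection{Convolution Kernels:}

The FMM of \cite{GD} uses the kernels $1/t$ and $\cot(t/2)$. They belong to the first two of only three families. The same three families are familiar from the functional equations of integrable particle systems \cite{BC}.

\head{Theorem 2.} {\em Let $G=g(x-y)$ be analytic and of infinite rank, with $X,Y\subset\mathbb{R}^d$. Then $p(N)=o(\sqrt N)$ if and only if (\ref{disp}) holds with
\[
\phi(x)=E(\ell(x)+c_1),\qquad\psi(y)=E(\ell(y)+c_2),
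\]
where $\ell\ne0$ is a complex linear form and $E(z)$ is $z$, $e^z$, or a Weierstrass function $\wp(z)$.}
\medskip

In the first two cases $g(t)$ is an exponential polynomial divided by $\ell(t)+c$ or by $e^{\ell(t)+c}-1$, since finite-rank convolution kernels are exponential polynomials. The third case contains the kernel $\sigma(t+c)/\sigma(t)$ of Frobenius \cite{Frob}.

By Theorem 1 we need only show that a Cauchy-like $G$ has such $\phi,\psi$. Let $\mathbb K$ be the set of all meromorphic pairs $(\phi,\psi)$, constants included, that satisfy (\ref{disp}) for some right-hand side. It is a ring, because
\[
\phi_1\phi_2-\psi_1\psi_2=\phi_1(\phi_2-\psi_2)+(\phi_1-\psi_1)\psi_2 .
\]
If one member of a pair is zero then so is the other, as $G$ has infinite rank. Dividing (\ref{disp}) by $\phi\psi$ now shows that $\mathbb K$ is a field.

Take (\ref{disp}) with least $\rho$. For generic $x$ the functions $G(x,\cdot),b_1,\dots,b_\rho$ are independent. Substituting $\rho+1$ generic values of $y$ thus gives a nonsingular linear system for $\phi(x),a_1(x),\dots,a_\rho(x)$. So these are rational functions of kernel columns, and hence rational functions on the variety $\cX$ of Section \ref{poles}. The same holds for $\psi,b_s$ on $\cY$. This argument also shows that an identity (\ref{disp}) on a product of small balls extends to $X\times Y$.

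As a subfield of $\C(\cX)$, the field $\mathbb K$ is finitely generated. Every difference $\phi-\psi$ vanishes on $Z$. If two pairs were algebraically independent, a generic hypersurface $Z_x$ would have a dense part in a generic fiber of $(\psi_1,\psi_2)$, which has codimension two. Hence $\mathbb K$ is the function field of a compact Riemann surface.

Translating $x$ and $y$ by a small vector $c$ preserves $G$. This defines automorphisms $\tau_c$ of $\mathbb K$ with $\tau_c\tau_{c'}=\tau_{c+c'}$ for small $c,c'$. Infinitely many of them are distinct, so the genus is $0$ or $1$.

In genus $0$ let $(\phi,\psi)$ generate $\mathbb K$. Then $\tau_c$ acts on $\phi$ and $\psi$ by one M\"obius map. It is determined by three values and so is analytic in $c$. Differentiating at $c=0$ gives $\partial_a\phi=P_a(\phi)$ and $\partial_a\psi=P_a(\psi)$, with polynomials $P_a$ of degree at most two. Equality of mixed derivatives gives $P_a'P_b=P_b'P_a$, so $P_a=\ell_aP$ with constants $\ell_a$. A M\"obius change of the generator and a rescaling of $\ell$ make $P(z)$ equal to $1$ or $z$. These are the first two cases.

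In genus $1$ the surface is a torus $\C/\Lambda$. Locally the pairs are $(E(\alpha(x)),E(\beta(y)))$, where $E$ runs over the elliptic functions and $\alpha,\beta$ are fixed analytic functions. The automorphism $\tau_c=\tau_{c/12}^{12}$ is a translation of the torus. Hence $\alpha(x+c)-\alpha(x)=\beta(y+c)-\beta(y)$ for small $c$. So $\alpha$ and $\beta$ are affine with the same linear part, and we take $E=\wp$. This proves Theorem 2.

\subsection{Error analysis}

In the non-uniform FFT the sources form a fixed grid and a small error is acceptable, so Theorem 1 does not apply directly. We treat the two-dimensional transform separately, with the 10\% perturbations used in \cite{GD}.

Let $N=M^2$ and $\omega(s)=e^{2\pi is/M}$. The functions are the polynomials in $\omega(x^1),\omega(x^2)$ of degree less than $M$ in each. The grid points $y_k$ run over $\{0,\dots,M-1\}^2$. Call a sample set $\{x_j\}$ \emph{allowed} if each coordinate of $x_j-y_j$ is at most $1/10$ in modulus, no $x_j^1$ is an integer, and the samples determine the function. Let $L$ map the samples to the grid values.

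\head{Theorem 3.} {\em There is an exact formula (\ref{sum}) with $\sqrt N$ terms for all allowed sample sets. Conversely, suppose that fixed kernels $H_1,\dots,H_p$, $p\ge1$, give every entry of $L$ by (\ref{sum}) with error at most $\epsilon\ge0$, for all allowed sample sets. Then, with an absolute constant $c>0$,}
\begin{equation}
p\ge c\,\min\bigl(\sqrt N,\ \epsilon^{-3/7}\bigr). \label{robust}
\end{equation}

The forward matrix is $K_{jk}=\kappa(x^1_j-y^1_k)\,\kappa(x^2_j-y^2_k)$, where $\kappa(s)=M^{-1}\sum_{\nu=0}^{M-1}\omega(s)^\nu$. For integer $t$ we have
\[
(\omega(s)-\omega(t))\,\kappa(s-t)=\omega(t)(e^{2\pi is}-1)/M .
\]
The second factor of $K$ has rank at most $M$. So (\ref{classical}) applies with $\phi(x)=\omega(x^1)$, $\psi(y)=\omega(y^1)$ and $\rho=M$. This gives the first statement.

For the lower bound let $1\le m\le(M-1)/2$. Place the samples at $(a+\delta_{ab},\,b+\frac1{10})$, where $\delta_{ab}=\pm\frac1{10}$ for $1\le a,b\le m$, and $\delta_{ab}=0$ otherwise. They determine the function, by interpolation along each line and then across the lines. Consider the block of $L$ with rows at the grid points $(a,0)$ and columns at the samples $(0,b+\frac1{10})$, $1\le a,b\le m$. These nodes do not depend on the signs. Lagrange's formula gives the entries
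\begin{equation}
\kappa\bigl(-b-\tfrac1{10}\bigr)\,e^{i\pi a(M-1)/M}
\prod_{t=1}^{M-1}\frac{\sin\bigl(\pi(t+\delta_{tb}-a)/M\bigr)}{\sin\bigl(\pi(t+\delta_{tb})/M\bigr)} . \label{entry}
\end{equation}
Up to a fixed unimodular factor, this is a real number with the sign of $\delta_{ab}$.

We bound its modulus from below. The first factor has modulus at least $\sin(\pi/10)/(\pi(m+1))$. Leave out the numerator with $t=a$, which has modulus $\sin(\pi/(10M))$. With all $\delta_{tb}=0$ the rest of the product has modulus $1/\sin(\pi a/M)$. Moving an integer argument $r$, $1\le|r|\le m$, by $1/10$ changes $\log|\sin(\pi r/M)|$ by at most $1/(9|r|)$. Each value of $|r|$ occurs in at most three of the moved factors, so the total change is at most $(1+\log m)/3$. Thus (\ref{entry}) has modulus at least $2c_1m^{-7/3}$, with an absolute $c_1>0$.

Now replace the zero offsets $\delta_{ab}$ by one small positive number. The sample sets become allowed, and by continuity the entries change by less than $c_1m^{-7/3}$. Let $\epsilon\le c_1m^{-7/3}$. Divide the right-hand sides of (\ref{sum}) in the block by the fixed unimodular factors and take real parts. We obtain $m^2$ fixed real quadratic polynomials, in the $4pm$ real and imaginary parts of the $C_{sk},D_{sj}$, that take all $2^{m^2}$ strict sign patterns.

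We count these patterns as in \cite{AFR}. By Warren's theorem \cite{Warren}, $J$ real polynomials of degree at most $2$ in $v\le J$ variables take at most $(8eJ/v)^v$ strict sign patterns. Put $\theta=m/(4p)$. Then either $\theta<1$ or $2^\theta\le8e\theta$. In both cases $\theta<8$, so $p>m/32$. Taking the largest permitted $m$ gives (\ref{robust}). If no $m\ge1$ is permitted, (\ref{robust}) follows from $p\ge1$. This proves Theorem 3.

The sample sets just used can be inverted by two successive one-dimensional sweeps. The restriction to sums in (\ref{sum}) is therefore essential to this argument.

\section{Conclusions}

Among analytic kernels of infinite rank with independent targets and sources, the reduction of the inverse problem to a bounded sum of scaled kernel summations is possible exactly for the Cauchy-like kernels. For all others the length of an exact formula grows at least like $\sqrt N$, and it grows like $N$ for kernels not of algebraic type. The inverse non-uniform FFT on a perturbed grid needs one term in one dimension and $\Theta(\sqrt N)$ terms in two. We have not determined the true order of $p(N)$ for kernels of algebraic type that are not Cauchy-like. Coinciding targets and sources, and formulas that compose several summations, also remain open.

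\begin{thebibliography}{99}
\bibitem{AFR} N. Alon, P. Frankl and V. R\"odl, Geometrical realization of set systems and probabilistic communication complexity, Proc. 26th FOCS, 1985.
\bibitem{BC} M. Bruschi and F. Calogero, The Lax representation for an integrable class of relativistic dynamical systems, Comm. Math. Phys. 109, 1987.
\bibitem{BR} A. I. Bufetov and R. V. Romanov, Division subspaces and integrable kernels, Bull. London Math. Soc. 51, 2019.
\bibitem{DR} A. Dutt and V. Rokhlin, Fast Fourier transforms for nonequispaced data, II, Appl. Comput. Harmon. Anal. 2, 1995.
\bibitem{Frob} G. Frobenius, \"Uber die elliptischen Functionen zweiter Art, J. Reine Angew. Math. 93, 1882.
\bibitem{GD} N. A. Gumerov and R. Duraiswami, Fast Multipole Method based filtering of non-uniformly sampled data, arXiv:1611.09379.
\bibitem{HR} G. Heinig and K. Rost, Algebraic Methods for Toeplitz-like Matrices and Operators, Birkh\"auser, 1984.
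\bibitem{IIKS} A. R. Its, A. G. Izergin, V. E. Korepin and N. A. Slavnov, Differential equations for quantum correlation functions, Int. J. Mod. Phys. B 4, 1990.
\bibitem{KKM} T. Kailath, S.-Y. Kung and M. Morf, Displacement ranks of matrices and linear equations, J. Math. Anal. Appl. 68, 1979.
\bibitem{KP} M. Kircheis and D. Potts, Fast and direct inversion methods for the multivariate nonequispaced fast Fourier transform, arXiv:2302.00414.
\bibitem{LK} H. Lev-Ari and T. Kailath, Triangular factorization of structured Hermitian matrices, Oper. Theory Adv. Appl. 18, 1986.
\bibitem{LL} Y. Li and J. Liu, A superfast direct solver for 2D type-II inverse nonuniform discrete Fourier transform based on hierarchically semiseparable matrices, arXiv:2607.00928.
\bibitem{Marker} D. Marker, Model Theory: An Introduction, Springer, 2002.
\bibitem{SS} V. Shoup and R. Smolensky, Lower bounds for polynomial evaluation and interpolation problems, Comput. Complexity 6, 1996/97.
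\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133, 1968.
\end{thebibliography}

\end{document}
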